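# From Stochastic to Adversarial: The Price of Non-Identical Distributions in High-Probability Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a high-probability guarantee for estimating a mean from i.i.d. data survives when an adversary may change the distribution in every round. We allow any convex model with a parameter in $\mathbb R^d$, which covers heavy tails, Huber contamination, and local differential privacy. Suppose that $m$ i.i.d. samples give error $\epsilon$ with probability $1-\delta$. For every integer $k\ge1$, we prove that $O(k^2d^{1/k}m)$ samples from an oblivious adversary, or with martingale noise, give error $O(\sqrt k\,\epsilon)$ in the Euclidean norm and $O(2^k\epsilon)$ in any norm, with the same $\delta$. The general reductions previously available multiply the sample size by $d$ or by $m$. In the Euclidean norm we also handle fully adaptive adversaries, and obtain high-probability regret bounds for online linear optimization under every convex feedback model. Some loss is unavoidable. With $B$ times more samples from an oblivious adversary, the worst-case Euclidean loss in accuracy is $\Theta(\sqrt{1+\log d/\log B})$, provided $B$ is at least polylogarithmic in $d$.

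## 1 Introduction

Consider the problem of estimating a mean with high probability, on which algorithms for heavy-tailed bandits rely (Bubeck et al., 2013). In the *stochastic regime*, the observations are i.i.d. In the *adversarial regime*, each has its own distribution, and the target is the average of their means. Sharp rates are known in the first regime for many models. In the second, they are usually rederived one estimator at a time.

Cheng, Zhou & Ji (2024) met this gap while showing that heavy tails create no barrier to best-of-both-worlds guarantees in multi-armed bandits. Their algorithm needs a stochastic concentration rate to remain valid under non-identical distributions. They prove this for the scalar trimmed mean, and leave open whether other estimators have the property (their Remarks 7–9). They also leave adaptive adversaries open (their Remark 5).

We know of two general ways to transfer a guarantee. First, $m$ observations chosen at random among $m^2$ are nearly i.i.d. Second, a scalar parameter of a convex model has a nearly optimal estimator that averages a function of the observations (Juditsky & Nemirovski, 2009). Its analysis tolerates an adversary, but a union bound over directions then costs a factor $d$. Both reductions can destroy a rate that depends on sparsity, effective dimension, or the geometry of a norm.

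This motivates the following question: *For an arbitrary convex model, how much harder can the adversarial regime be than the stochastic one?*

We make the following contributions.

- We prove a transfer theorem for every convex model and every norm, against oblivious adversaries and under martingale noise. With a constant factor more samples, the error grows by a factor $d^{o(1)}$, and by $O(\log^{5/2}d)$ in the Euclidean norm. The confidence level is unchanged.
- In the Euclidean norm, we extend the transfer to adaptive adversaries. It converts any i.i.d. estimation rate into a high-probability adversarial regret bound.
- We show that a barrier does exist. Keeping the error within any fixed constant factor can require a polynomial factor in $d$ more samples, and our Euclidean trade-off against oblivious adversaries is tight. For general norms, adaptive adversaries force a polynomial loss.

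Table 1 summarizes the results. Appendix A discusses related work.

Table 1: Transferring error $\epsilon$ from $m$ i.i.d. samples, up to constants. "Obl.", "Mar." and "Ada." are the oblivious, martingale and adaptive regimes.

| Result | Norm | Regime | Samples | Error$/\epsilon$ |
|:--|:-:|:-:|:-:|:-:|
| Subsampling | any | Obl. | $m^2$ | $1$ |
| Scalar estimators, union bound | any | Ada. | $dm$ | $1$ |
| **Theorem 1** | any | Obl., Mar. | $k^2d^{1/k}m$ | $2^k$ |
| **Theorem 1** | Euclidean | Obl., Mar. | $k^2d^{1/k}m$ | $\sqrt k$ |
| **Theorem 2** | Euclidean | Ada. | $m$ | $d^{1/(2k)}(\log_22m)^{k+2}$ |
| **Theorem 3** (lower bound, fixed $k$) | Euclidean | Obl., Mar. | $d^{\Omega(1/k)}m$ | $\Omega(\sqrt k)$ |
| **Theorem 4** (lower bound) | some norm | Ada. | $m$ | $\Omega(d^{1/6})$ |

## 2 Problem Setup

Observations lie in a measurable space $\mathcal X$, and $\mathbb R^d$ carries a norm $\|\cdot\|$. A *model* $\mathcal M$ is a nonempty set of pairs $(P,\theta)$, where $P$ is a law on $\mathcal X$ and $\theta\in\mathbb R^d$.

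**Assumption 1.** $\mathcal M$ is convex, and its laws have densities with respect to a common $\sigma$-finite measure.

*Remark 1.* For heavy tails, $\theta$ is the mean of $P$, and $P$ satisfies raw moment bounds. Convexity is preserved by Huber contamination, by a fixed privacy mechanism, and by bandit feedback under a fixed sampling distribution. In these cases $\theta$ remains the clean mean. For moment classes, densities can be arranged by unbiased rounding to a fine lattice.

In each round $t=1,\dots,n$, the adversary selects $(P_t,\theta_t)\in\mathcal M$ as a measurable function of $X_{<t}$, and the learner observes $X_t\sim P_t$. The target is $\bar\theta=\frac1n\sum_t\theta_t$. We distinguish four regimes.

- **Stochastic:** one fixed pair is used throughout.
- **Oblivious:** all pairs are fixed in advance.
- **Martingale:** every $\theta_t$ equals a fixed $\theta$, while $P_t$ may depend on the past.
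- **Adaptive:** there is no restriction.

Let $r_{\rm sto}(n,\delta)$ be the infimum of all $r$ for which some estimator has $\Pr(\|\hat\theta-\bar\theta\|>r)\le\delta$ against every stochastic adversary. Define $r_{\rm obl}$, $r_{\rm mar}$ and $r_{\rm ada}$ likewise. Estimators may be randomized and may depend on $\mathcal M$ and $\delta$.

**Additional Notations.** Throughout, $0<\delta\le1/10$ and $L=\log(1/\delta)$. The letter $C$ denotes universal constants, and $\Theta$ is the set of parameters in $\mathcal M$. We write $\mathrm{kl}$ for the binary KL divergence and $I$ for mutual information.

Let $\mathbb P_z$ be the law of $X=(X_1,\dots,X_n)$ under adversary $z$. A *tilted law* is a law $\mathbb Q$ of $(Z,X)$ in which $Z$ ranges over finitely many adversaries and $\mathbb Q(\cdot\mid Z=z)\le\mathbb P_z/\delta$. We then write $\mathbb P$ for the law with the same marginal of $Z$ and conditionals $\mathbb P_z$.

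## 3 Transfer to the Oblivious and Martingale Regimes

### 3.1 Technical Challenges and Insights

An i.i.d. estimator may fail on adversarial data, so we never run it on those data. We use only a geometric consequence of its existence. By Fano's argument, the laws within KL divergence $h$ of a reference law have parameters covered by $e^{O(mh)}$ balls of radius $2\epsilon$.

Suppose that an approximation $U$ of $\theta$ belongs to a known list of size $e^H$. Over $w$ rounds, a typical observation carries at most $H/w$ information about $U$. By convexity, its conditional law given $U$ belongs to the model. The covering bound therefore gives a new list of size $e^{O(mH/w)}$.

**Summary.** Each step divides the *logarithm* of the list size by about $w/m$, at some cost in accuracy. Starting from $H\approx d$, we reach a single point in $k$ steps of length about $d^{1/k}m$. Running the argument under tilted laws preserves the confidence level.

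### 3.2 Transfer Guarantee

Let $\phi(k)=\sqrt k$ for the Euclidean norm and $\phi(k)=2^k$ otherwise. The following theorem is proved in Appendix B.

**Theorem 1.** *Under Assumption 1, for all integers $k,m\ge1$ and $n\ge Cm$,*
$$\max\{r_{\rm obl}(n,\delta),\,r_{\rm mar}(n,\delta)\}\le C\,\phi(k)\max\Big\{1,\frac{k^2d^{1/k}m}{n}\Big\}\,r_{\rm sto}(m,\delta).$$

Optimizing $k$ bounds the factor by $O(\log^{5/2}(2d))$ in the Euclidean norm and by $e^{O(\sqrt{\log 2d})}$ in every norm.

*Remark 2.* Consider all laws with $\mathbb E\|X\|^2\le1$ and $\mathbb Ef(X)^2\le\sigma^2$ for every norm-one functional $f$. Lugosi & Mendelson (2019) obtain the i.i.d. error $O\big((\mathbb E\|\zeta_m\|+\mathbb E\|G\|+\sigma\sqrt L)/\sqrt m\big)$. Here $\zeta_m=m^{-1/2}\sum_i\xi_i(X_i-\theta)$ with random signs $\xi_i$, and $G$ is a centered Gaussian with the covariance of $X$. Both expectations are $O(T_2)$, where $T_2$ is the Rademacher type-2 constant of the norm. Under martingale noise, Theorem 1 therefore gives error
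$$d^{o(1)}\,(T_2+\sigma\sqrt L)/\sqrt n .$$
Unlike the martingale bounds of Whitehouse et al. (2024), this needs no smoothness of the norm.

## 4 Transfer to the Adaptive Regime

We now let the means themselves depend on the past. The proof is in Appendix C.

**Theorem 2.** *Under Assumption 1 with the Euclidean norm, for integers $k,n\ge1$ put*
$$\rho=C\,d^{1/(2k)}(\log_22n)^{k+2}\,r_{\rm sto}(n,\delta).$$
*Then $r_{\rm ada}(n,\delta)\le\rho$. Moreover, let $\mathcal A$ be a compact convex subset of the unit ball, and let $\rho'>\rho$. Some algorithm chooses $a_t\in\mathcal A$ from $X_{<t}$ and ensures, against every adaptive adversary, that with probability at least $1-\delta$,*
$$\sum_{t=1}^n\langle a_t,\theta_t\rangle-\min_{a\in\mathcal A}\sum_{t=1}^n\langle a,\theta_t\rangle\le n\rho'.$$

**Analysis Sketch.** There is no fixed parameter to compress. We instead split the cumulative prediction error into two halves, $S_1+S_2$, and compress $S_1$. Up to the compression error, the cross term $\mathbb E\langle S_1,S_2\rangle$ involves only an adversary that remembers the compressed vector. This gives a recursion in both the horizon and the adversary's information.

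## 5 Lower Bounds

The proofs for this section are in Appendix D.

**Theorem 3.** *There is a universal integer $C_1$ with the following property. For all integers $k,n\ge2$, there is a convex class of laws on a finite subset of $\mathbb R^d$, with $d\le n^{Ck}$, whose mean estimation problem in the Euclidean norm satisfies*
$$r_{\rm sto}\big(\lceil C_1k^3\sqrt n\rceil,\tfrac1{10}\big)\le25,\qquad\min\big\{r_{\rm obl}(n,\tfrac1{10}),\,r_{\rm mar}(n,\tfrac1{10})\big\}\ge\sqrt k/2 .$$
*In another norm, the same holds with $k/2$ in place of $\sqrt k/2$.*

The hard observations are independent and all have the same mean. Since $n$ is of order $m^2$ for fixed $k$, no dimension-free reduction improves on subsampling. Together with Theorem 1, this determines the Euclidean trade-off.

**Corollary 1.** *Let $B\ge C\log^3(2d)$ be an integer. The supremum of $r_{\rm obl}(Bm,\delta)/r_{\rm sto}(m,\delta)$ over $m$, $\delta$ and all Euclidean models satisfying Assumption 1 with $0<r_{\rm sto}(m,\delta)<\infty$ is*
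$$\Theta\Big(\sqrt{1+\frac{\log d}{\log B}}\Big).$$
*The same holds for $r_{\rm mar}$.*

Finally, Theorem 2 cannot extend to all norms.

**Theorem 4.** *For every $n\ge2$, there are a norm on $\mathbb R^d$, with $d\le Cn^3$, and a convex mean estimation problem with $r_{\rm sto}(n,\frac1{10})\le C/\sqrt n$ and $r_{\rm ada}(n,\frac1{10})\ge1/8$.*

## 6 Conclusion

For convex models, stochastic concentration rates transfer to oblivious adversaries with a subpolynomial loss, and some loss is necessary. In the Euclidean norm, the transfer extends to adaptive adversaries and to regret.

Our estimators come from minimax duality, and we do not claim that they are efficient. For general norms, the optimal $\phi(k)$ lies between orders $k$ and $2^k$. We do not know whether the loss in Theorem 2 is tight. Our regret bound also requires a feedback model that does not vary with the learner's action.

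## A Related Work

**Non-identical Heavy-tailed Data.** Catoni (2012), Cheng et al. (2024) and Whitehouse et al. (2024) analyze particular estimators under particular moment conditions. Zhao, Ito & Li (2025) sharpen the bandit bounds of Cheng et al. and extend them to linear bandits. Garg et al. (2023) separate identical from non-identical sampling in property testing, where the target is nonlinear in the law.

**General Theories.** The scalar case of our question is essentially contained in Donoho & Liu (1991) and Juditsky & Nemirovski (2009). The tests of Le Cam (1973) and Birgé (1983) lead to bounds through the entropy of the class of laws. Foster et al. (2022) relate adversarial regret to the convex hull of a model class, with an upper bound involving the logarithm of the number of decisions. Blanc & Valiant (2025) compare adaptive and oblivious corruption with a polynomial sample overhead.

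**Techniques.** The chain-rule argument follows Yang & Barron (1999). Obtaining concentration by conditioning on a bad event is due to Marton (1986). We also use majority boosting (Nemirovski & Yudin, 1983) and Lepski's (1990) method. Theorem 3 nests Shamir's (1979) secret sharing. Theorem 4 embeds the classical gap between VC dimension and Littlestone's (1988) dimension in a low-dimensional space.

## B Omitted Details in Section 3

Assume $r_{\rm sto}(m,\delta)<\infty$. Fix $\epsilon>r_{\rm sto}(m,\delta)$, a *base estimator* attaining $\epsilon$, and a pair $(P_0,\theta_0)\in\mathcal M$.

### B.1 A Packing Bound

**Lemma 1.**

*(a) If $(P,\theta)\in\mathcal M$ and $\mathrm{KL}(Q\|P)\le L/(20m)$, then on $m$ samples from $Q$ the base estimator is within $\epsilon$ of $\theta$ with probability at least $2/3$.*

*(b) Let $s\ge1$, and let $(P_i,\theta_i)\in\mathcal M$, $i\le M$, have parameters pairwise more than $2s\epsilon$ apart. Suppose that laws $Q_i,R$ satisfy $\mathrm{KL}(Q_i\|P_i)\le sL/(20m)$ and $\mathrm{KL}(Q_i\|R)\le h$. Then $\log M\le13mh/s$.*

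*(c) $\Theta$ has diameter at most $28m\epsilon$.*

*Proof.* (a) Otherwise, data processing gives $L/20\ge\mathrm{kl}(1/3,\delta)\ge L/3-0.64$. This is false for $L\ge\log10$.

(b) First let $s=1$ and $M\ge2$. The events that the estimate is within $\epsilon$ of $\theta_i$ are disjoint, so one has probability at most $1/M$ under $R^m$. By (a),
$$mh\ge\mathrm{kl}(2/3,1/M)\ge(\log M)/13 .$$
For the last inequality, use $\mathrm{kl}(2/3,1/2)>0.056$ when $M=2$, and the lower bound $\frac23\log M-0.64$ when $M\ge3$.

For general $s$, mix every law with weight $1-1/s$ of $P_0$, and every parameter with the same weight of $\theta_0$. Distances are divided by $s$. By convexity of KL, both divergence bounds are also divided by $s$.

(c) Apply (b) to two pairs, with $Q_i=P_i$, $R=(P_1+P_2)/2$, $h=\log2$ and $s=14m$. ∎

### B.2 One Compression Step

Consider a tilted law in the martingale regime, and write $\theta=\theta_Z$. An *$H$-code at time $t_0$* is a vector $U=U(Z,X_{\le t_0})$ that, for each value of $X_{\le t_0}$, takes at most $e^H$ values as $Z$ varies. If $H<\log2$, then $U$ is an estimator.

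**Lemma 2.** *Let $\mathbb Q\le2\mathbb P/\delta$ be a probability law, and let $U$ be an $H$-code at time $t_0$. Let $s,D\ge1$, $p\in(0,1)$, and let $w\ge80Dm/(ps)$ be an integer with $t_0+w\le n$. There are an $(H/D)$-code $U'$ at time $t_0+w$ and an event $G$ with $\mathbb Q(G)\ge1-p$ such that, under $\mathbb Q$:*

*(a) if $\|\theta-U\|\le r$ almost surely, then $\|\theta-U'\|\le2r+2s\epsilon$ almost surely on $G$;*

*(b) in the Euclidean norm, $\mathbb E[\|\theta-U'\|^2\mathbf 1_G]\le\mathbb E\|\theta-U\|^2+4s^2\epsilon^2$.*

*Proof.* All conditional laws are under $\mathbb Q$. For $t_0<t\le t_0+w$, let $Q_t$ be the law of $X_t$ given $(U,X_{<t})$, and let $R_t$ be its law given $X_{<t}$. Put
$$(\bar P_t,Y_t)=\mathbb E[(P_t,\theta)\mid U,X_{<t}].$$
This is a finite mixture, so it belongs to $\mathcal M$. The chain rule and joint convexity of KL give
$$\sum_t\mathbb E\,\mathrm{KL}(Q_t\|R_t)=I(U;X_{t_0+1:t_0+w}\mid X_{\le t_0})\le H,$$
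$$\sum_t\mathbb E\,\mathrm{KL}(Q_t\|\bar P_t)\le\mathrm{KL}(\mathbb Q\|\mathbb P)\le2L .$$

Let $G_t$ be the event that $\mathrm{KL}(Q_t\|R_t)\le2H/(pw)$ and $\mathrm{KL}(Q_t\|\bar P_t)\le sL/(20m)$. By Markov's inequality, the average of $\mathbb Q(G_t^c)$ is at most $p/2+40m/(sw)\le p$. Fix $t$ with $\mathbb Q(G_t^c)\le p$, and let $G=G_t$.

Given $X_{<t}$, consider the finitely many values of $Y_t$ on $G$. Greedily choose a maximal subset with pairwise distances greater than $2s\epsilon$. By Lemma 1(b) with reference $R_t$, its log-size is at most $26mH/(pws)\le H/D$. Let $U'$ be its point nearest to $Y_t$, or $0$ if it is empty. Then $\|Y_t-U'\|\le2s\epsilon$ on $G$.

For (a), convexity of the norm gives $\|Y_t-U\|\le r$, and the triangle inequality applies. For (b), $G$ and $U'$ are functions of $(U,X_{<t})$, so orthogonality gives
$$\mathbb E[\|\theta-U'\|^2\mathbf 1_G]\le\mathbb E\|\theta-Y_t\|^2+4s^2\epsilon^2 .$$
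The conditional mean satisfies $\mathbb E\|\theta-Y_t\|^2\le\mathbb E\|\theta-U\|^2$. ∎

### B.3 The Martingale Regime

Let $s=\max\{1,C_0k^2d^{1/k}m/n\}$, with $C_0$ a large constant. If $s>m$, the constant estimator $\theta_0$ suffices by Lemma 1(c). So assume $s\le m$ and fix a tilted law.

We apply Lemma 2 repeatedly, conditioning the current law on $G$ after each application. The values of $p$ will sum to less than $1/3$. Hence at least $2/3$ of the original mass survives, and the current law is always at most $2\mathbb P/\delta$.

**Step 1: One pass.** Put
$$s_i=2^is,\qquad p_i=\frac{2^{-i/2}}{12k},\qquad D=(6kd)^{1/k}\le6d^{1/k}.$$
Suppose that an estimator based on the rounds used so far is within $2^{k+3}s_i\epsilon$ of $\theta$, almost surely under the current law. The ball of this radius around it has an $s_i\epsilon$-net of log-size at most $d\log(1+2^{k+4})\le4kd$. The net point nearest to $\theta$ is thus a $4kd$-code.

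Apply Lemma 2 $k$ times with parameters $(s_i,D,p_i)$. The result is a $(2/3)$-code, hence an estimator. By Lemma 2(a), its error is at most
$$(3\cdot2^k-2)s_i\epsilon\le2^{k+2}s_i\epsilon=2^{k+3}s_{i-1}\epsilon .$$
This is the starting condition for pass $i-1$.

**Step 2: All passes.** Let $J$ be the least integer with $s_J\ge2m$. By Lemma 1(c), $\theta_0$ satisfies the starting condition for pass $J$. Run passes $J,\dots,0$. We have $\sum_ikp_i<1/3$ and $J+1\le3m/s$. The number of rounds used is
$$\sum_{i=0}^Jk\Big\lceil\frac{960kDm\,2^{-i/2}}{s}\Big\rceil\le\frac{C_0k^2d^{1/k}m}{s}\le n .$$

The final error is at most $4\cdot2^ks\epsilon$. In the Euclidean norm, Lemma 2(b) in the last pass also bounds the final mean squared error by
$$(1-p_0)^{-k}(1+4k)s^2\epsilon^2\le6ks^2\epsilon^2 .$$
Put $r=6\phi(k)s\epsilon$. Using Markov's inequality in the Euclidean case, the error is at most $r$ with probability at least $\frac23\cdot\frac56=\frac59$ under the original tilted law.

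**Step 3: A single estimator.** Round the estimate to a finite $r$-net $\mathcal N$ of the $r$-neighborhood of $\Theta$. Apply Lemma 4 with the loss "mass assigned to points farther than $2r$ from $\theta$". It gives a rule mapping data to a distribution on $\mathcal N$. Against every adversary, with probability at least $1-\delta$, this distribution puts mass at least $5/9$ within $2r$ of $\theta$.

On that event, some $y\in\mathcal N$ has more than half of the mass within $4r$ of it. Every such $y$ is within $6r$ of $\theta$. Output one, and let $\epsilon\downarrow r_{\rm sto}(m,\delta)$. ∎

### B.4 The Oblivious Regime

Apply Lemma 5 to $2b+1$ independent runs of the base estimator. The result uses $m'=(2b+1)m$ samples and has error at most $3\epsilon$, except with probability $\delta'=2\delta(4\delta)^b$. We fix the constant $b$ below.

Dropping one observation changes the target by $O(\epsilon)$, by Lemma 1(c). We may therefore assume $n=2N$ with $N\ge2m'$. Let $\pi$ be a uniform permutation, and put $T_t=\sum_{i\le t}(\theta_{\pi(i)}-\bar\theta)$.

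**Step 1: Bounding $T_N$.** Condition on the unordered pairs $\{\pi(i),\pi(N+i)\}$. Then $2T_N=\sum_{i\le N}\xi_iz_i$, for fixed vectors $z_i$ and independent signs $\xi_i$.

Draw $m'$ independent samples from $\frac1N\sum_{i\le N}P_{\pi(i)}$, and let $A$ be the set of indices $i$ used. Flipping the signs outside $A$ preserves the joint law of the signs and the samples. It changes the parameter of the mixture by $\frac1N\sum_{i\notin A}\xi_iz_i$. Except with probability $2\delta'$, the boosted estimate is within $3\epsilon$ of both parameters. Hence
$$\Pr\Big(\Big\|\sum_{i\notin A}\xi_iz_i\Big\|>6N\epsilon\Big)\le2\delta'.$$

A uniform subset of $A^c$ of size $|A|$ has the same law as $A$. By symmetry, a subsum of a signed sum has at most twice its tail probability. So the same bound holds for the sum over $A$, with $4\delta'$. Thus $\Pr(\|T_N\|>6N\epsilon)\le6\delta'$.

**Step 2: Reduction.** By Lemma 6, there is $\gamma=C\epsilon$ such that $\max_t\|T_t\|\le N\gamma$ except with probability $C\delta'$. Choose $b$ so that this probability and $\delta'$ are at most $\delta/2$.

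Consider the convex model
$$\mathcal M_\gamma=\{(P,\theta+u):(P,\theta)\in\mathcal M,\ \|u\|\le\gamma\}.$$
It satisfies $r_{\rm sto}(m',\delta/2)\le3\epsilon+\gamma$.

Reveal $X_{\pi(1)},\dots,X_{\pi(N)}$. Given the earlier indices and observations, the $t$-th has the average law of the remaining pairs, whose parameter is $\bar\theta-T_{t-1}/(n-t+1)$. Once $\|T_{t-1}\|>N\gamma$, replace all further observations by fresh draws from $\frac1n\sum_iP_i$.

Averaging over the hidden indices shows that the modified sequence comes from a martingale adversary for $\mathcal M_\gamma$ with parameter $\bar\theta$. It equals the true sequence with probability at least $1-\delta/2$. Applying Section B.3 to $\mathcal M_\gamma$, with failure probability $\delta/2$, completes the proof of Theorem 1. ∎

## C Omitted Details in Section 4

Fix $\epsilon>r_{\rm sto}(n,\delta)$, and use Lemma 1 with $m=n$. Let $\mathcal M^+$ consist of the triples $(Q,\theta,c)$ such that $c\ge1$ and $\mathrm{KL}(Q\|P)\le cL/(20n)$ for some $P$ with $(P,\theta)\in\mathcal M$. This set is convex.

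### C.1 Estimation from Few Samples

For a random triple, let $\mathrm{mmse}(q)$ be the Bayes mean squared error for $\theta$ from $q$ samples of $Q$.

**Lemma 3.** *(a) $\Theta$ has diameter at most $C\epsilon\sqrt n$, and any two triples in $\mathcal M^+$ satisfy*
$$\|\theta-\theta'\|^2\le C\epsilon^2\big(c+c'+n\,\mathrm{KL}(Q\|Q')\big).$$
*(b) For every finitely supported random triple in $\mathcal M^+$ and every integer $q\ge0$,*
$$\mathrm{mmse}(q)\le C\epsilon^2\Big(\mathbb Ec^2+\frac{n\log2n}{q+1}\,\mathbb Ec\Big).$$

*Proof.* (a) Take $(P,\theta),(P',\theta')\in\mathcal M$. Let $\mathsf h^2=\int(\sqrt{dP}-\sqrt{dP'})^2$, $R=(P+P')/2$ and $P_\pm=R\pm\alpha(P-P')/2$, where $\alpha\le1/2$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, we have $\mathrm{KL}(R\|P_\pm)\le\alpha^2\mathsf h^2$.

Choose $\alpha^2=\min\{1/4,L/(20n\mathsf h^2)\}$. Lemma 1(b), with $s=1$, $Q_\pm=R$ and $h=0$, gives $\alpha\|\theta-\theta'\|\le2\epsilon$. Therefore
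$$\|\theta-\theta'\|^2\le\epsilon^2\max\{16,\,80n\mathsf h^2/L\}.$$
The diameter bound follows from $\mathsf h^2\le2$. The second claim follows from the Hellinger triangle inequality, which gives $\mathsf h^2\le3[\mathrm{KL}(Q\|P)+\mathrm{KL}(Q\|Q')+\mathrm{KL}(Q'\|P')]$.

(b) We first build an estimator that uses $n'=O(n\log2n)$ samples and has mean squared error at most $Cc^2\epsilon^2$ on every triple.

Let $x$ range over the powers of two, up to the first one exceeding $28n$. Replace each sample by a draw from $P_0$ with probability $1-1/x$. Run the base estimator and map its output $y$ to $\theta_0+x(y-\theta_0)$. If $x\ge c$, Lemma 1(a) shows that the error is at most $x\epsilon$ with probability at least $2/3$.

Applying Lemma 5 to $O(\log2n)$ batches gives balls of radius $3x\epsilon$. Except with probability $n^{-2}$, those with $x\ge c$ all contain $\theta$. Take the center of the smallest ball that meets all larger balls, and project it onto the closure of $\Theta$. The error is at most $18c\epsilon$ on the good event and at most $28n\epsilon$ always. This gives the required estimator.

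Now put $\omega=1/\mathbb Ec$ and $N=\lceil2n'\omega/(q+1)\rceil$. Draw $N$ independent copies of the random triple, and form
$$(1-\omega)(P_0,\theta_0,1)+\frac\omega N\sum_{i=1}^N(Q_i,\theta_i,c_i)\in\mathcal M^+.$$
On this mixture, our estimator has mean squared error at most $C\epsilon^2(4+\omega^2\mathbb Ec^2/N)$.

Revealing the component of each sample can only lower the Bayes error, and it leaves the copies conditionally independent. Each copy receives at most $q$ samples with probability at least $1/2$. The Bayes error is thus at least $\omega^2\mathrm{mmse}(q)/(2N)$. Compare the two bounds, using $N/\omega^2\le(\mathbb Ec)^2+2n'\mathbb Ec/(q+1)$. ∎

### C.2 The Recursion

A *process* of length $\ell\le n$ consists of side information $W$, a finite-valued hidden variable $U$, observations $X_{1:\ell}$, and triples $(Q_t,\theta_t,c_t)\in\mathcal M^+$. Each triple is a function of $(W,U,X_{<t})$, and $Q_t$ is the law of $X_t$ given these variables. Put
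$$(R_t,\hat\theta_t,\hat c_t)=\mathbb E[(Q_t,\theta_t,c_t)\mid W,X_{<t}]\in\mathcal M^+,$$
$$S=\sum_t(\theta_t-\hat\theta_t),\qquad\tau=\sum_tc_t\ge\ell,\qquad\Gamma=\epsilon^2\,\mathbb E[n\tau+\tau^2].$$
We require the *cost* $\Gamma$ to be finite. The *information* of the process is
$$I(U;X_{1:\ell}\mid W)=\sum_t\mathbb E\,\mathrm{KL}(Q_t\|R_t).$$

Let $D=(C_2d\log2n)^{1/k}$, with $C_2$ large. For $1\le j\le k$, let $\beta_j(\ell)$ be the supremum of $(\mathbb E\|S\|^2/\Gamma)^{1/2}$ over processes of length $\ell$ and information at most $D^j$. Define $\beta_{k+1}(\ell)$ with no information constraint. Let $\eta$ be a large constant times $\sqrt{D\log2n}$.

**Step 1: Boundary cases.** The diameter bound gives $\|S\|\le C\ell\epsilon\sqrt n$. Thus every $\beta_j(\ell)$ is finite, and $\beta_j(1)\le\eta$. If the information is at most $D$, then Cauchy–Schwarz and Lemma 3(a) give
$$\mathbb E\|S\|^2\le C\ell\epsilon^2(2\mathbb E\tau+nD)\le CD\,\Gamma .$$
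Hence $\beta_1(\ell)\le\eta$.

**Step 2: Compressing the first half.** Take a process of length $2\ell$ admissible for $\beta_j$, where $j\ge2$. Both halves are admissible, the second with side information $W'=(W,X_{1:\ell})$. Denote their sums by $S_1,S_2$ and their costs by $\Gamma_1,\Gamma_2$. Then $\Gamma_1+\Gamma_2\le\Gamma$.

From $(W',U)$ and fresh randomness, we construct a finite-valued $V$ with
$$\mathbb E\|S_1-V\|^2\le\eta^2\Gamma_1,\qquad I(U;V\mid W')\le D^{j-1}.\tag{1}$$
The ball containing $S_1$ has a net of mesh $\epsilon\sqrt{n\ell}\le\sqrt{\Gamma_1}$ and log-size at most $D^k$. If $j=k+1$, round $S_1$ to this net.

If $j\le k$, average the first $\ell$ triples, and call the resulting law $\bar Q$. Draw $q=\lfloor\ell/D\rfloor$ auxiliary samples from $\bar Q$. Let $V$ be the conditional mean of $S_1$ given $W'$ and these samples, rounded to the net.

Up to a function of $W'$, $S_1$ is $\ell$ times the averaged parameter. Lemma 3(b), applied conditionally on $W'$, gives the first bound in (1), because $\ell/(q+1)\le D$. Since $\bar R=\frac1\ell\sum_{t\le\ell}R_t$ is a function of $W'$,
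$$I(U;V\mid W')\le q\,\mathbb E\,\mathrm{KL}(\bar Q\|\bar R)\le qD^j/\ell\le D^{j-1}.$$

**Step 3: Bounding the cross term.** In the second half, replace each triple by its conditional expectation given $(W',V,X_{<t})$. Given $(W',U)$, the variable $V$ is independent of that half. We therefore obtain a process with hidden variable $V$ and information at most $D^{j-1}$. Its sum $S_2'$ satisfies $\mathbb E\langle V,S_2\rangle=\mathbb E\langle V,S_2'\rangle$, by conditioning term by term.

Its cost is at most $4\Gamma_2$. To see this, let $\tau_2$ and $\tau_2'$ be the old and new totals of the $c_t$, and let $A_t$ be the new partial sums. Then $\mathbb E\tau_2'=\mathbb E\tau_2$ and
$$\mathbb E(\tau_2')^2\le2\,\mathbb E\sum_tA_tc_t\le2\,\mathbb E[\tau_2'\tau_2].$$
Cauchy–Schwarz gives $\mathbb E(\tau_2')^2\le4\mathbb E\tau_2^2$.

Using (1) and $\beta_{j-1}\le\beta_j$, we get
$$\mathbb E\langle S_1,S_2\rangle=\mathbb E\langle S_1,S_2'\rangle+\mathbb E\langle S_1-V,S_2-S_2'\rangle\le\sqrt{\Gamma_1\Gamma_2}\;\beta_j(\ell)\big(2\beta_{j-1}(\ell)+3\eta\big).$$
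Expand $\|S_1+S_2\|^2$ and use $2\sqrt{\Gamma_1\Gamma_2}\le\Gamma$. This yields
$$\beta_j(2\ell)\le\beta_j(\ell)+\beta_{j-1}(\ell)+2\eta .$$

By induction, $\beta_j(2^i)+2\eta\le3\eta(i+1)^{j-1}$. Splitting $n$ into at most $\log_22n$ powers of two and applying Cauchy–Schwarz gives
$$\beta_{k+1}(n)\le C\,d^{1/(2k)}(\log_22n)^{k+2}.\tag{2}$$

### C.3 Putting the Pieces Together

Fix a tilted law $\mathbb Q$ in the adaptive regime. Let $Q_t$ be the law of $X_t$ given $(Z,X_{<t})$. Put $\kappa_t=\mathrm{KL}(Q_t\|P_t)$ and $c_t=1+20n\kappa_t/L$. We take $U=Z$, with no side information, and bound the cost.

Let $M_t$ be the density $d\mathbb Q/d\mathbb P$ on $\sigma(Z,X_{\le t})$, and let $Y=\max_{0\le t\le n}\log(1/M_t)$. Under $\mathbb Q$, $1/M_t$ is a supermartingale starting at $1$. So $\mathbb Q(Y>y)\le e^{-y}$ and $\mathbb EY^2\le2$. Since $M_n\le1/\delta$,
$$\mathbb E\Big[\sum_{i\ge t}\kappa_i\,\Big|\,Z,X_{<t}\Big]\le L+\log(1/M_{t-1})\le L+Y .$$
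Thus $\kappa=\sum_t\kappa_t$ is square integrable and satisfies $\mathbb E\kappa^2\le2\,\mathbb E[\kappa(L+Y)]$. It follows that $\mathbb E\kappa^2\le16L^2$ and $\Gamma\le Cn^2\epsilon^2$. By (2),
$$\mathbb E\|S\|\le C\,d^{1/(2k)}(\log_22n)^{k+2}\,n\epsilon .$$

For estimation, round $\frac1n\sum_t\hat\theta_t$ to a finite $\epsilon$-net of $\Theta$. Its expected error is at most $\mathbb E\|S\|/n+\epsilon$. Apply Lemma 4 with the loss "mean distance to $\bar\theta$", and output the barycenter of the resulting distribution.

For regret, let $a_t$ minimize $\langle a,\hat\theta_t\rangle$ over $\mathcal A$. Then $\mathbb E\langle a_t,\theta_t\rangle=\mathbb E\langle a_t,\hat\theta_t\rangle$, and
$$\sum_t\langle a_t,\hat\theta_t\rangle\le\min_a\sum_t\langle a,\hat\theta_t\rangle\le\min_a\sum_t\langle a,\theta_t\rangle+\|S\| .$$
The expected regret is therefore at most $\mathbb E\|S\|$. Apply Lemma 4 to online strategies. Taking $\epsilon$ close to $r_{\rm sto}(n,\delta)$ proves Theorem 2. ∎

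## D Omitted Details in Section 5

### D.1 Proof of Theorem 3

**Construction.** Let $m=\lceil Ck^3\sqrt n\rceil$, and take a finite field $\mathbb F$ with $2k^2m^2\le|\mathbb F|\le4k^2m^2$. Put $V_0=\mathbb F$ and $V_j=V_{j-1}^{n+1}$. A secret $s=s_k\in V_k$ unfolds as
$$s_j=(s_{j-1},K_{j,1},\dots,K_{j,n}),\qquad j=k,\dots,1 .$$
Thus $s_j$ determines $n$ lines $\lambda_{s_j,t}(a)=K_{j,t}+a\,s_{j-1}$, all with slope $s_{j-1}$. Let $P_{s,t}$ be the law of $(t,a,y_1,\dots,y_k)$, where $a$ is uniform in $\mathbb F$ and $y_j=\lambda_{s_j,t}(a)$.

By Lemma 7, assign to the elements $\sigma$ of each $V_j$ unit vectors $v(\sigma)$, with pairwise inner products at most $k^{-2}$ in absolute value. Put
$$\theta_s=(v(s_0),\dots,v(s_{k-1})),\qquad\mathcal M=\mathrm{conv}\{(P_{s,t},\theta_s)\}.$$
The dimension is $O(k^5(n+1)^k\log|\mathbb F|)\le n^{Ck}$. Let $\|\cdot\|_{1,2}$ be the sum of the Euclidean norms of the blocks. It dominates the Euclidean norm.

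**Adversarial lower bound.** Draw $s$ uniformly, and use $P_{s,t}$ in round $t$. Given the observations, each value of $s_0$ determines exactly one consistent secret, by solving for the keys level by level. The posterior is therefore uniform on $|\mathbb F|$ secrets that differ at every level. Their parameters are more than $\sqrt k$ apart in the Euclidean norm, and more than $k$ apart in $\|\cdot\|_{1,2}$. An estimate is within half this distance of the truth with probability at most $1/|\mathbb F|\le1/4$.

**Stochastic upper bound.** Each sample from a member of $\mathcal M$ has its own latent pair $(s,t)$. We use two batches of $m$ samples.

For every pair in the first batch with equal $t$ and $a\ne a'$, and every $j\ge2$, record the *candidate* $(y_j-y_j')/(a-a')\in V_{j-1}$. There are at most $km^2$ candidates.

An observation *matches* a candidate $\sigma\in V_j$ if $y_j=\lambda_{\sigma,t}(a)$. Choose a matched candidate of the largest level $j$, and set
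$$\psi=(v(\sigma_0),\dots,v(\sigma_{j-1}),0,\dots,0).$$
Set $\psi=0$ if nothing matches. The estimate is the average of $\psi$ over the second batch.

Call $\sigma\in V_j$ *heavy* if $\Pr(s_j=\sigma)\ge k^{-2}$. At most $k^3$ values with $j\ge1$ are heavy. Fix one. By the birthday bound, $O(k^2\sqrt n)$ samples contain, with constant probability, two with $s_j=\sigma$, equal $t$ and different $a$. Repetition and a union bound show that the first batch contains such a pair for every such heavy value, with probability at least $19/20$. Condition on such a batch. We split the bias $\mathbb E[\theta_s-\psi]$ into three parts.

1. Distinct lines agree in at most one point. So a fresh sample matches a line other than its own with probability at most $km^2/|\mathbb F|$. This event contributes at most $1$ to the bias in $\|\cdot\|_{1,2}$. Outside it, $\psi$ is $\theta_s$ with some final blocks deleted.
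2. Let $h$ be the largest heavy level of $s$, if there is one. If $h\ge2$, then $s_{h-1}$ is a matched candidate, so blocks $0,\dots,h-2$ are kept. In every case at most two heavy blocks are deleted. They contribute at most $2$.
3. In each block, the deleted values that are not heavy contribute $\sum_\sigma w_\sigma v(\sigma)$, where $0\le w_\sigma\le k^{-2}$ and $\sum_\sigma w_\sigma\le1$. Its squared norm is at most $2k^{-2}$. All blocks together contribute at most $\sqrt2$.

The bias is thus below $5$. The expected sampling error is at most $k/\sqrt m\le1$. By Markov's inequality, the total error is at most $25$ with probability at least $9/10$.

**Making $\theta$ a mean.** Encode each observation by a distinct positive number, and give it a random sign. Append this coordinate to $4n\chi\theta_s$, where $\chi$ is an independent Bernoulli variable with mean $1/(4n)$. The resulting vector has mean $(\theta_s,0)$. The stochastic estimator reads the code. With probability at least $3/4$, all $n$ values of $\chi$ vanish, so the adversarial success probability is at most $1/2$. ∎

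### D.2 Proof of Corollary 1

For the upper bound, take $k=\max\{1,\lceil3\log d/\log B\rceil\}$ in Theorem 1. Then $k^2d^{1/k}=O(B)$.

For the lower bound, take $k=\lfloor c\log d/\log B\rfloor$ with $c>0$ small. If $k\ge2$, put $m=C_1^2k^6B$ and $n=Bm$. Then $m=C_1k^3\sqrt n$ and $n^{Ck}\le d$, so Theorem 3 applies. If $k<2$, use a model with a single law and $\Theta$ a segment, for which the ratio is $1$. ∎

### D.3 Proof of Theorem 4

By Lemma 7, assign to the binary strings $\sigma$ of length $1,\dots,n$ unit vectors $v(\sigma)\in\mathbb R^{O(n^2)}$, with pairwise inner products at most $\eta=1/(2\sqrt n)$ in absolute value. Let $x_\sigma$ have $n$ blocks, with $v(\sigma)$ in block $|\sigma|$ and zeros elsewhere. For $\omega\in\{0,1\}^n$, put
$$f_\omega=\sum_tx_{\omega_{1:t}},\qquad\|x\|=\max_\omega|\langle f_\omega,x\rangle|+\eta\|x\|_2 .$$
The class consists of all laws on the points $x_\sigma$.

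The number $\langle f_\omega,x_\sigma\rangle$ is within $\eta$ of the indicator that $\sigma$ is a prefix of $\omega$. These indicators have VC dimension one, so their expected uniform deviation is $O(n^{-1/2})$. The empirical mean therefore attains the stochastic bound.

Now compare two adversaries. The first makes $P_t$ uniform on the two one-bit extensions of the last observed string, starting from the empty string. The second draws $\omega$ uniformly in advance and uses the point mass at $x_{\omega_{1:t}}$. The observations have the same law in both cases. Along the path $\omega$, the two targets differ under $f_\omega$ by at least $(1-\eta)/2\ge1/4$. Hence any estimator has error at least $1/8$ with probability at least $1/2$ against some adversary. ∎

## E Auxiliary Lemmas

**Lemma 4** (Minimax duality). *Let $\mathcal G$ consist either of all measurable maps from $\mathcal X^n$ to distributions on a finite set, or of all online strategies with values in a compact convex set. Let the loss $\ell_z(g,x)$ be affine in $g(x)$, with bounded measurable coefficients. Suppose that for every tilted law some $g\in\mathcal G$ has $\mathbb E_{\mathbb Q}\ell_Z(g,X)\le b$. Then a single $g\in\mathcal G$ satisfies $\mathbb P_z(\ell_z(g,X)>b)\le\delta$ for every $z$.*

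*Proof.* By Assumption 1, $\mathcal G$ is a convex weak-* compact subset of an $L^\infty$ space. The expected loss is affine and continuous in $g$, and affine on the convex set of tilted laws. The minimax theorem (Fan, 1953) gives one $g$ with expected loss at most $b$ under all of them. If $\mathbb P_z(\ell_z>b)>\delta$, conditioning on this event gives a tilted law with expected loss above $b$, a contradiction. ∎

**Lemma 5** (Majority). *Suppose that more than half of some estimates are within $\epsilon$ of $\theta$. Then some estimate is within $2\epsilon$ of more than half of them, and every such estimate is within $3\epsilon$ of $\theta$.*

*Proof.* Any accurate estimate qualifies, and two majorities intersect. ∎

**Lemma 6** (Pruss, 1998). *There is a universal $C$ such that the partial sums $T_t$ of any $2N$ exchangeable Banach-space-valued random variables satisfy $\Pr(\max_{t\le2N}\|T_t\|>x)\le C\Pr(\|T_N\|>x/C)$ for all $x\ge0$.*

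**Lemma 7.** *For $N\ge2$ and $\eta\in(0,1)$, there are $N$ unit vectors in dimension $O(\eta^{-2}\log N)$ whose pairwise inner products are at most $\eta$ in absolute value.*

*Proof.* Apply Hoeffding's inequality and a union bound to normalized random sign vectors. ∎
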